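# The Sharp High-Precision Cost for Partially Observed Linear-Quadratic Control of Forward-Backward Stochastic Systems with Observed Backward Components

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper treats linear-quadratic Gaussian control of a time-invariant forward-backward system, in any dimension, whose observation drift contains the backward components $(y,z)$. The generator and the cost do not contain $z$. The cost includes $\lambda$ times the mean square error of a terminal estimate of $d$ Gaussian coordinates of the initial state. Controls may be nonlinear and randomized, and are adapted to the observation they generate. We determine the optimal value to leading order as $\lambda\to\infty$, in terms of two explicit constants $\kappa_y,\kappa_z$. It is asymptotic to $d\log\lambda/\kappa_z$ if $\kappa_z>0$, and to $(d\log\lambda)^2/(4\kappa_y)$ if $\kappa_z=0<\kappa_y$. Feedbacks with a unique closed-loop solution attain the same asymptotics when there is no state noise, a backward-free part of the observation identifies the state, and $z$ is observed only through its loading on the public noise. For uncorrelated state and observation noises, linear controls asymptotically cost at least four times the optimum in both cases, and the number four is sharp.

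## 1 Introduction

In classical linear-quadratic Gaussian (LQG for short) control, the state is observed through
$$dY_t=Cx_t\,dt+dV_t .$$
The controller can subtract its own contribution from $Y$, so it cannot change how much it learns. This underlies Wonham's separation theorem [2]. Wang and Wu [3] and Wang, Wu and Xiong [4] carried Kalman filtering and separation over to forward-backward stochastic differential equations (FBSDEs for short) whose forward component is observed.

Zheng and Shi [1] formulated a partially observed forward-backward problem in which the observation drift also depends on $(y,z)$. They proved their maximum principle after removing this dependence and left the general observation for future work. Its linear version is
$$dY_t=(Cx_t+Dy_t+Kz_t)\,dt+dV_t .$$
Here $y_t$ is a forecast of future controls, made with knowledge of the hidden state, as a market price would be. What the controller will do later therefore changes what it learns now. Svensson and Woodford [5] met this effect in discrete-time monetary policy and found that estimation no longer separates from optimization.

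LQG problems in which the control affects information are hard to solve. In Witsenhausen's example [6], linear controls are not optimal. Grover, Park and Sahai [7] found its value within a constant factor, and Lu and Li [8] studied when linear controls are optimal. Sattar et al. [9] showed that separation fails for bilinear observations. For the observation above, we ask how much information a given control cost can buy.

The contributions are as follows. All concern the Brownian, time-invariant model of Section 2.

(1) We prove an inequality between information and cost that holds for every admissible control (Lemma 3.1).

(2) We show that it is asymptotically attained in every dimension. To leading order, $\mathcal I$ nats cost $\mathcal I^2/\kappa_y$ when they come through $y$, and $2\mathcal I/\kappa_z$ when they come through $z$. This gives the optimal value, with its exact leading constant, when a terminal estimate of the initial state is heavily weighted (Theorem 3.1). We know of no earlier determination of this value.

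(3) A control adapted to its own observation may be only one of several solutions of a feedback loop. Under the structural assumption **(A2)**, feedbacks with exactly one solution attain the same constants (Theorem 4.1).

(4) For uncorrelated noises, linear controls asymptotically lose at least a factor four whenever $\kappa_y+\kappa_z>0$ (Theorem 4.2). In an example they lose exactly four.

Several tools are borrowed. The link between information and causal estimation error is due to Duncan [10] and Kadota, Zakai and Ziv [11]. Our codes are of Schalkwijk–Kailath type [12], viewed through unstable dynamics as in Elia [13]. The random stopping in Lemma 3.3 resembles debiasing by random truncation [14]. Forcing uniqueness by a rare check recalls virtual implementation [15].

Section 2 sets up the problem, and Section 3 proves the main theorem. Section 4 treats feedbacks, linear controls and an example. Section 5 concludes, and the Appendix proves an entropy bound.

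## 2 Problem Formulation and Preliminaries

Fix $T>0$. Let $W=(W^1,V,U)$ be a standard Brownian motion in $\mathbb R^N$, with $V\in\mathbb R^p$ and $U\in\mathbb R$. Let $x_0$ be a Gaussian vector independent of $W$, and let $(\mathcal F_t)$ be the completed filtration of $(x_0,W)$. The state and the observation satisfy
$$
\begin{aligned}
dx_t&=(Ax_t+Bu_t)\,dt+\Sigma_1dW^1_t+\Sigma_2dV_t,\\
-dy_t&=(Fx_t+Gy_t+Hu_t)\,dt-z_t\,dW_t,\qquad y_T=Lx_T,\\
dY_t&=b_t\,dt+dV_t,\qquad b_t=Cx_t+Dy_t+Kz_t,\qquad Y_0=0 .
\end{aligned}\tag{2.1}
$$
Here $y_t\in\mathbb R^m$, and $K:\mathbb R^{m\times N}\to\mathbb R^p$ is linear. The backward equation is driven by the physical noise, whereas in [1] it is driven by the observation.

For each square-integrable $\mathcal F_t$-progressive $u$, system (2.1) has a unique solution. The controller sees $Y$ and the public noise $U$, which allows randomization. Let $(\mathcal G_t)$ be the completed filtration of $(Y,U)$. As in [1], $u$ is *admissible* if it is progressive for the observation it generates, that is, for $(\mathcal G_t)$.

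The controller also chooses $v\in L^2(\mathcal G_T;\mathbb R^d)$. Define
$$
J(u)=\mathbb E\Big[\int_0^TQ(x_t,y_t,u_t)\,dt+Q_T(x_T)+Q_0(y_0)\Big],\qquad
J^*(\lambda)=\inf_{u,v}\big\{J(u)+\lambda\,\mathbb E|v-\theta|^2\big\}.
$$

**(A1)** All coefficients are constant. The quadratic forms $Q,Q_T,Q_0$ are nonnegative, and $Q(x,y,u)\ge c_0|u|^2$ for some $c_0>0$. The target $\theta$ is an affine function of $x_0$ and is standard Gaussian in $\mathbb R^d$, $d\ge1$.

Assumption **(A1)** is in force throughout. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|$ for the $L^2$ norm of a random variable or process. Positive constants $c$ may change from line to line.

### 2.1 The two constants

For deterministic $\ell\in L^2(s,T)$, extended by zero, let $x[\ell],y[\ell]$ solve the state equations with control $\ell$, no noise and $x_0=0$. Put
$$j_s(\ell)=\int_s^TQ(x_t[\ell],y_t[\ell],\ell_t)\,dt+Q_T(x_T[\ell]).$$
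Define the symmetric matrix $\Gamma_s\ge0$ by
$$\eta^\top\Gamma_s\eta=\sup\{(\eta\cdot y_s[\ell])^2:\ \ell\in L^2(s,T),\ j_s(\ell)\le1\}.$$
Rescaling $[s,T]$ to $[0,1]$ gives $\Gamma_s=(T-s)\mathcal B_s\mathcal A_s^{-1}\mathcal B_s^*$, where the operators are analytic in $s$ and $\mathcal A_s\ge c_0$. Thus $\Gamma$ is smooth on $[0,T]$ and $\Gamma_T=0$. Set
$$
\kappa_y=\int_0^T\operatorname{tr}(D\Gamma_sD^\top)\,ds,\qquad
\kappa_z=\max_{s\in[0,T],\ |Z|\le1}\big|K(\Gamma_s^{1/2}Z)\big|^2 .\tag{2.2}
$$

### 2.2 A normal form and two energy estimates

Write $(x,y,z)=(x^0,y^0,z^0)+(x^u,y^u,z^u)$, where the first triple corresponds to $u=0$. Let $J^0(u)$ be the cost evaluated at $(x^u,y^u,u)$. Then $\sqrt{J^0}$ is a norm equivalent to $\|\cdot\|$, and
$$\big|\sqrt{J(u)}-\sqrt{J^0(u)}\big|\le\sqrt{J(0)}.\tag{2.3}$$

**Lemma 2.1.** *There are $k\ge0$ and analytic deterministic coefficients $H_t,D_t,K_t$ with the following properties. For any square-integrable progressive $u$, set*
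$$M_t=\mathbb E\Big[\int_0^TH_ru_r\,dr\,\Big|\,\mathcal F_t\Big]\in\mathbb R^k,\qquad dM_t=\zeta_t\,dW_t .$$
*Then $Y_t=Y^\circ_t+\int_0^tg_s\,ds$, where $g_s$ is a linear functional of $u|_{[0,s]}$ and*
$$dY^\circ_t=(\sigma_t+D_tM_t+K_t\zeta_t)\,dt+dV_t .\tag{2.4}$$
*The signal $\sigma_t$ is affine in $x^0_t$, with bounded deterministic coefficients.*

*Define $S_s$ by $\eta^\top S_s\eta=\sup\{(\eta\cdot\int_s^TH_r\ell_r\,dr)^2:j_s(\ell)\le1\}$. It is smooth on $[0,T]$ and positive definite for $s<T$, and*
$$\kappa_y=\int_0^T|D_sS_s^{1/2}|^2ds,\qquad \kappa_z=\max_{s,\,|Z|\le1}|K_s(S_s^{1/2}Z)|^2 .$$
*If $\kappa_z=0$, then $K_t\equiv0$, and for some $c_1>0$,*
$$\int_t^{t+h}D_r^\top D_r\,dr\ge c_1h^{2m-1}I,\qquad 0\le t<t+h\le T.\tag{2.5}$$

*Proof.* Let $-\dot\Pi=\Pi A+G\Pi+F$ with $\Pi_T=L$, and let $\tilde H_r=e^{Gr}(H+\Pi_rB)$. Itô's formula shows that $y^0=\Pi x^0$, that $z^0$ is deterministic, and that
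$$y^u_t=\Pi_tx^u_t+e^{-Gt}\,\mathbb E\Big[\int_t^T\tilde H_ru_r\,dr\,\Big|\,\mathcal F_t\Big].\tag{2.6}$$
Let $\mathcal R$ be the span of the ranges of the $\tilde H_r$. By analyticity, any time interval gives the same span. Hence $\Gamma_s$ has range $e^{-Gs}\mathcal R$ for $s<T$. In particular, $\kappa_z=0$ implies $Kz^u=0$.

Let $\mathcal N=\bigcap_t\ker(De^{-Gt})$. If $\kappa_z>0$, put $\mathcal S=\mathcal R$. Otherwise let $\mathcal S$ be the orthogonal complement of $\mathcal R\cap\mathcal N$ in $\mathcal R$. Identify $\mathcal S$ with $\mathbb R^k$, and let $H_r$ be the projection of $\tilde H_r$ onto $\mathcal S$. Put
$$
\begin{gathered}
D_t=De^{-Gt}|_{\mathcal S},\qquad K_t\zeta=K(e^{-Gt}\zeta),\\
\sigma_t=(C+D\Pi_t)x^0_t+Kz^0_t,\qquad g_t=(C+D\Pi_t)x^u_t-D_t\int_0^tH_ru_r\,dr .
\end{gathered}
$$
Then (2.6) gives (2.4). The matrix $S_s$ is the compression of $e^{Gs}\Gamma_se^{G^\top s}$ to $\mathcal S$, which gives the assertions about $S$.

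Finally, let $\kappa_z=0$, so that $\mathcal S\cap\mathcal N=\{0\}$. By the Cayley–Hamilton theorem and compactness, the derivatives of $r\mapsto D_r\eta$ of orders $0,\dots,m-1$ have total size at least $c|\eta|$ at every point. The Taylor polynomial at $t$ therefore has $L^2(t,t+h)$ norm at least $ch^{m-1/2}|\eta|$. The remainder has norm $O(h^{m+1/2})|\eta|$. This proves (2.5) for small $h$, and monotonicity in $h$ gives the rest. ∎

For admissible $u$, let $\tilde b_t=b_t-\mathbb E[b_t|\mathcal G_t]$. The innovation $\bar V_t=V_t+\int_0^t\tilde b_s\,ds$ is a $\mathcal G_t$-Brownian motion. Define the deterministic matrix $\bar\rho_s$ by $\mathbb E[M_T\bar V_t^\top]=\int_0^t\bar\rho_s\,ds$. For a matrix-valued argument, $j_s$ means the sum over its columns.

**Lemma 2.2.** *(i) Write $u_r=\mathbb E[u_r|\mathcal F_0]+\int_0^r\varphi(r,s)\,dW_s$. Then*
$$J^0(u)\ge\mathbb E\int_0^Tj_s(\varphi(\cdot,s))\,ds\ge\mathbb E\int_0^T|S_s^{-1/2}\zeta_s|^2ds .$$
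*The first inequality is an equality if $\mathbb E[u_r|\mathcal F_0]=0$ for almost every $r$.*

*(ii) If $u$ is admissible, then $J^0(u)\ge\int_0^T|S_s^{-1/2}\bar\rho_s|^2ds$.*

*Proof.* (i) By (2.6) and the stochastic Fubini theorem, $(x^u_t,y^u_t,u_t)$ is its $\mathcal F_0$-conditional mean plus
$$\int_0^t\big(x_t[\varphi(\cdot,s)],\ y_t[\varphi(\cdot,s)],\ \varphi(t,s)\big)\,dW_s .\tag{2.7}$$
Also $\zeta_s=\int_s^TH_r\varphi(r,s)\,dr$. Apply Itô's isometry and the definition of $S_s$.

(ii) Let $\int\varphi(r,s)\,d\bar V_s$ be the orthogonal projection of $u_r$ onto the integrals of deterministic functions against $\bar V$. Since $u_r$ is $\mathcal G_r$-measurable, $\varphi(r,s)=0$ for $s>r$. Such integrals over $[0,t]$ are $\mathcal F_t$-measurable. So the projection of $(x^u_t,y^u_t,u_t)$ onto them is (2.7) with $\bar V$ in place of $W$. Projection does not increase the expectation of a nonnegative quadratic form. Since $\bar\rho_s=\int_s^TH_r\varphi(r,s)\,dr$, we conclude as in (i). ∎

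## 3 The Optimal Value in the High-Precision Limit

### 3.1 The information inequality

Put $\mathcal I(u)=\frac12\|\tilde b\|^2$. Lemma A.1 in the Appendix shows that
$$\mathbb E|v-\theta|^2\ge d\,e^{-2\mathcal I(u)/d}.\tag{3.1}$$

**Lemma 3.1.** *Every admissible control satisfies*
$$2\mathcal I(u)\le\sqrt{2\mathcal I(u)}\,\Big(\|\sigma\|+\sqrt{\kappa_zJ^0(u)}\Big)+2\sqrt{\kappa_yJ^0(u)} .\tag{3.2}$$

*Proof.* Since $\tilde b_t$ is orthogonal to $\mathcal G_t$-measurable variables,
$$2\mathcal I(u)=\mathbb E\int_0^T\tilde b_t\cdot(\sigma_t+K_t\zeta_t)\,dt+\mathbb E\int_0^T\tilde b_t\cdot D_tM_t\,dt .$$
The Cauchy–Schwarz inequality and Lemma 2.2(i) bound the first term as required.

In the second term, $M_t$ may be replaced by $M_T$, because $\tilde b_t$ is $\mathcal F_t$-measurable. As $\tilde b_t\,dt=d\bar V_t-dV_t$, this term equals
$$\mathbb E\Big[M_T\cdot\int_0^TD_t^\top(d\bar V_t-dV_t)\Big]=\int_0^T\operatorname{tr}\big(D_t(\bar\rho_t-\mathbb E\zeta^V_t)\big)\,dt,$$
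where $\zeta^V$ is the $V$-block of $\zeta$. By Lemma 2.2, each of the two parts is at most $\sqrt{\kappa_yJ^0(u)}$ in absolute value. ∎

### 3.2 From martingales to controls

To attain (3.2), we choose the martingale $M$ first and define $Y^\circ$ by (2.4). Let $(\mathcal G^\circ_t)$ be the completed filtration of $(Y^\circ,U)$. For $s<T$, let $\ell_s\eta$ minimize $j_s(\ell)$ subject to $\int_s^TH_r\ell_r\,dr=\eta$. The map $\eta\mapsto\ell_s\eta$ is linear, and $j_s(\ell_s\eta)=|S_s^{-1/2}\eta|^2$.

**Lemma 3.2.** *Let $0<s_1<\dots<s_\nu<T$, and let $M$ be a square-integrable martingale that is constant after $s_\nu$. Suppose that $q_0=0$, $q_i\in L^2(\mathcal G^\circ_{s_i})$ and $q_\nu=M_{s_\nu}$. Then*
$$u=\sum_{i=1}^\nu\ell_{s_i}(q_i-q_{i-1})\tag{3.3}$$
*is admissible, its martingale is $M$, and $\mathcal G_t=\mathcal G^\circ_t$.*

*Moreover, let $\bar M_t=\int_0^t\bar\zeta_s\,dW_s$ be any square-integrable martingale, and let $s^+$ be the first grid point after $s$. Then*
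$$\sqrt{J^0(u)}\le\Big(\mathbb E\int_0^{s_\nu}\big(1+c(s^+-s)\big)|S_{s^+}^{-1/2}\bar\zeta_s|^2ds\Big)^{1/2}+c'\max_i\|q_i-\bar M_{s_i}\| .\tag{3.4}$$
*Here $c$ depends only on the data, and $c'$ also on the grid.*

*Proof.* We have $\int_0^TH_ru_r\,dr=q_\nu$, so $u$ produces $M$ and $Y^\circ$. Up to time $s_{i+1}$, the control and $g$ are determined by $q_1,\dots,q_i$. Induction on $i$ shows that $(Y,U)$ and $(Y^\circ,U)$ determine each other causally.

Let $\bar u$ be (3.3) with $\bar M_{s_i}$ in place of $q_i$. The last term of (3.4) bounds $\sqrt{J^0(u-\bar u)}$. The kernel of $\bar u$ in Lemma 2.2(i) is $\ell_{s^+}\bar\zeta_s$. If $\ell$ is supported in $[s^+,T]$, then
$$j_s(\ell)-j_{s^+}(\ell)=\int_s^{s^+}Q(0,y_t[\ell],0)\,dt\le c(s^+-s)j_{s^+}(\ell).$$
The equality case of Lemma 2.2(i) now gives (3.4). ∎

Thus $M$ must end at a value that the controller knows *exactly*, although it is observed in noise. The next lemma shows that this requirement costs nothing to leading order.

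**Lemma 3.3.** *Let $t_1<t_2<T$. Assume that $\kappa_z=0$, or that there are a matrix $Z$ and a unit vector $\mathbf n$ with $\varrho_t:=\mathbf n\cdot K_tZ>0$ on $[t_1,t_2]$. For each $\varepsilon>0$ there is $c_\varepsilon$ with the following property. Every square-integrable martingale $M$ on $[0,t_1]$ has a martingale extension to $[0,t_2]$ such that $M_{t_2}$ is $\mathcal G^\circ_{t_2}$-measurable and*
$$\|M_{t_2}-M_{t_1}\|^2\le\varepsilon\|M_{t_1}\|^2+c_\varepsilon .$$

*Proof.* It suffices to obtain $c\varepsilon$ in place of $\varepsilon$, for small $\varepsilon$. Write $M=q+w$, where $q$ will be observable and $q_{t_1}=0$.

We play successive rounds. Round $j$ consists of a reading interval and a coin interval, each of length $h_j=h/j^2$. Choose $h\le\varepsilon$ so that all rounds end before $t'=(t_1+t_2)/2$. The event $A_j$ that round $j$ is played will depend only on $U$ and have probability $2^{1-j}$. In particular, it is independent of $\sigma$.

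**Step 1: reading.** On the reading interval, and on $A_j$, set
$$dw_t=-\gamma_t\big(\sigma_t+D_tw_t+K_t(Z_tw_t)\big)\,dt+(Z_tw_t)\,dW_t,\qquad dM_t=(\gamma_t+Z_tw_t)\,dW_t .\tag{3.5}$$
Here $\gamma_t$ is a deterministic $k\times p$ matrix, also regarded as the $k\times N$ matrix $(0,\gamma_t,0)$. The map $Z_t:\mathbb R^k\to\mathbb R^{k\times N}$ is deterministic and linear. By (2.4),
$$dq_t=\gamma_t\big(dY^\circ_t-(D_tq_t+K_t\gamma_t)\,dt\big),\tag{3.6}$$
so $q$ remains observable.

Use the subscripts $-$ and $+$ for the two ends of the reading interval, and put
$$a_j=\mathbb E[\mathbf 1_{A_j}|w_-|^2],\qquad a_j'=\mathbb E\big[\mathbf 1_{A_j}(|w_+|^2+|M_+-M_-|^2)\big].$$
We claim that the coefficients can be chosen so that
$$a_j'\le c\varepsilon a_j+c_\varepsilon j^{c}2^{-j}.\tag{3.7}$$

If $\kappa_z=0$, take $Z_t=0$ and $\gamma_t=P_tD_t^\top$, where
$$P_t=\Big(\alpha I+\int^tD_r^\top D_r\,dr\Big)^{-1},\qquad\alpha=\varepsilon c_1h_j^{2m-1},$$
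and the integral starts at the left end of the interval. Then $d(P_t^{-1}w_t)=-D_t^\top\sigma_t\,dt$, so
$$w_+=P_+\Big(\alpha w_--\int D_t^\top\sigma_t\,dt\Big).$$
By (2.5), $\alpha P_+\le\varepsilon I$. Also $P_t\le\alpha^{-1}I$, and $\alpha^{-1}$ grows polynomially in $j$. This gives (3.7).

In the other case, divide the interval into $k$ equal parts. On the $i$-th part take
$$\gamma_t=\frac{k}{h_j}\log\frac1\varepsilon\;\mathbf e_i\mathbf n^\top,\qquad Z_tw=\frac{w^i-\mathbf n\cdot D_tw}{\varrho_t}\,Z,$$
where $\mathbf e_i$ is the $i$-th basis vector and $w^i=\mathbf e_i\cdot w$. The drift of $w$ is then $-(k/h_j)\log(1/\varepsilon)\,(w^i+\mathbf n\cdot\sigma)\mathbf e_i$. Its homogeneous flow is a contraction, equal to $\varepsilon I$ over the whole interval. Variation of constants and Gronwall's inequality give
$$\sup_t\mathbb E[\mathbf 1_{A_j}|w_t|^2]\le c(a_j+2^{-j}).$$
So the stochastic integrals involving $Z_tw_t$ contribute at most $ch(a_j+2^{-j})$. Since $\int|\gamma_t|^2dt\le c_\varepsilon j^2$, (3.7) follows.

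**Step 2: double or nothing.** Let $\epsilon_j$ be the sign of the increment of $U$ over the coin interval. On that interval, keep $q$ fixed and set
$$w_t=\big(1+\mathbb E[\epsilon_j|\mathcal F_t]\big)w_+ .$$
Then $M$ remains a martingale. If $\epsilon_j=-1$, we reach $M=q$ and keep $M$ constant from then on. Otherwise $w$ has doubled, and round $j+1$ begins.

Round $j$ adds $a_j'$ to the second moment of $M$, and $a_{j+1}\le2a_j'$. For small $\varepsilon$, (3.7) yields
$$\sum_ja_j\le2a_1+c_\varepsilon,\qquad\sum_ja_j'\le c\varepsilon a_1+c_\varepsilon .\tag{3.8}$$
Thus the extension converges in $L^2$ and satisfies the stated bound. Almost surely only finitely many rounds are played, so its terminal value is the observable $q$. ∎

### 3.3 Two codes

Let $\theta^\lambda$ be the point of $\lambda^{-1/2}\mathbb Z^d\cap[-\log\lambda,\log\lambda]^d$ nearest to $\theta$. Gaussian tail bounds give $\lambda\|\theta-\theta^\lambda\|^2\le c$. This grid has $\lambda^{d/2+o(1)}$ points. If the controller recovers $\theta^\lambda$ with error probability $O(\lambda^{-2})$, then taking the decoded grid point as $v$ gives
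$$\lambda\,\mathbb E|v-\theta|^2\le c .\tag{3.9}$$

**Lemma 3.4.** *If $\kappa_z=0<\kappa_y$, then $\limsup_{\lambda\to\infty}J^*(\lambda)/(d\log\lambda)^2\le1/(4\kappa_y)$.*

*Proof.* Fix $t_2<T$ close to $T$ and a fine grid $s_i=i\delta$ with $s_\nu=t_2$. Put $t_1=s_{\nu-1}$. Let $\chi$ be the indicator of $[0,t_1]$ with the pauses $[s_i-\delta^2,s_i]$ removed. Define
$$\rho_t=\chi_tS_tD_t^\top,\qquad\kappa^\delta=\int_0^{t_1}\operatorname{tr}(D_t\rho_t)\,dt,\qquad\mu=\frac{(1+\delta)\,d\log\lambda}{2\kappa^\delta}.$$
Constants in this proof may depend on $t_2$ and $\delta$, but not on $\lambda$. Let $\dot\Phi_t=\mu\rho_tD_t\Phi_t$ with $\Phi_0=I$. Then $\det\Phi_{t_1}=e^{\mu\kappa^\delta}$.

**Step 1: the direct signal.** For $\psi_r=(\Phi_t\Phi_r^{-1})^\top\eta$ we have
$$\frac{d}{dr}\,\psi_r^\top S_r\psi_r=-2\mu|\rho_r^\top\psi_r|^2+\psi_r^\top\dot S_r\psi_r .$$
Since $S$ is uniformly positive definite on $[0,t_1]$, Gronwall's inequality gives
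$$\int_t^{t_1}|\Phi_t\Phi_r^{-1}\rho_r|^2dr\le c/\mu .\tag{3.10}$$
Put
$$\Theta_t=\mathbb E\Big[\mu\int_0^{t_1}\Phi_r^{-1}\rho_r\sigma_r\,dr\,\Big|\,\mathcal F_t\Big].$$
The variable $\sigma_r-\mathbb E[\sigma_r|\mathcal F_0]$ is a Wiener integral with a bounded deterministic kernel. Hence (3.10) shows that $\|\Theta_0\|\le c\sqrt\mu$, and that $\int\Phi_t\,d\Theta_t$ has a deterministic integrand bounded by $c\sqrt\mu$.

**Step 2: encoding.** Call $\vartheta\in\mathbb R^k$ a codeword if $|\vartheta|\le1$ and $\Phi_{t_1}\vartheta\in\mu^2\mathbb Z^k$.

A symmetric convex body $\mathcal K$ contains at least $\operatorname{vol}(\mathcal K)/(2\mu^2)^k$ points of $\mu^2\mathbb Z^k$. Indeed, by averaging, some translate of $\mathcal K/2$ contains that many, and their differences from one of them lie in $\mathcal K$. So there are at least $c\mu^{-2k}e^{\mu\kappa^\delta}$ codewords. For large $\lambda$ we can therefore assign distinct codewords $\vartheta$ to the values of $\theta^\lambda$.

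On $[0,t_1]$ set
$$M_t=\vartheta-\Theta_0-\mu\int_0^t\rho_s\,dV_s-\int_0^t\Phi_s\,d\Theta_s .$$
Substitute $dV=dY^\circ-(\sigma_t+D_tM_t)\,dt$ and integrate $d(\Phi^{-1}M)$. The terms containing $\sigma$ and $\Theta$ cancel, leaving
$$\mu\,\Phi_{t_1}\int_0^{t_1}\Phi_t^{-1}\rho_t\,dY^\circ_t=\Phi_{t_1}\vartheta-M_{t_1}.\tag{3.11}$$
Rounding the left side to $\mu^2\mathbb Z^k$ recovers $\vartheta$ unless $|M_{t_1}|\ge\mu^2/2$. The vector $M_{t_1}-\vartheta$ is Gaussian with $L^2$ norm $O(\mu)$. The error probability is thus $O(e^{-c\mu^2})=O(\lambda^{-2})$, and (3.9) holds.

**Step 3: the control.** Extend $M$ to $t_2$ by Lemma 3.3, and put $q_\nu=M_{t_2}$. For $1\le i<\nu$ let
$$q_i=\Big(\int D_t^\top D_t\,dt\Big)^{-1}\int D_t^\top dY^\circ_t,$$
with both integrals taken over the $i$-th pause.

Put $\bar M_t=-\mu\int_0^t\rho_s\,dV_s$. It is constant on the pauses and after $t_1$, and $\|M_t-\bar M_t\|\le c\sqrt\mu$ for $t\le t_1$. Consequently
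$$\max_i\|q_i-\bar M_{s_i}\|\le c\sqrt\mu+c\sqrt\varepsilon\,\mu+c_\varepsilon .$$
Apply Lemma 3.2 and (2.3). Letting $\lambda\to\infty$ and then $\varepsilon\to0$ gives
$$\limsup_{\lambda\to\infty}\frac{J^*(\lambda)}{(d\log\lambda)^2}\le\frac{(1+\delta)^2(1+c\delta)}{4(\kappa^\delta)^2}\int_0^{t_1}|S_{s^+}^{-1/2}\rho_s|^2ds,$$
where $c$ is the grid-independent constant in (3.4). As $\delta\to0$, both $\kappa^\delta$ and the integral tend to $\int_0^{t_2}|D_sS_s^{1/2}|^2ds$. Finally let $t_2\uparrow T$. ∎

**Lemma 3.5.** *If $\kappa_z>0$, then $\limsup_{\lambda\to\infty}J^*(\lambda)/(d\log\lambda)\le1/\kappa_z$.*

*Proof.* Choose $s_*<T$, a matrix $Z$ and a unit vector $\mathbf n$ with
$$|S_{s_*}^{-1/2}Z|=1,\qquad \mathbf n\cdot K_{s_*}Z=\sqrt{\kappa_z}.$$
Let $t_1=s_*+\delta$ and $t_2=s_*+2\delta$. Take $\delta$ so small that $t_2<T$ and $\varrho_t=\mathbf n\cdot K_tZ>0$ on $[s_*,t_2]$. Put $\mu=(1+\delta)\,d\log\lambda/(2\delta)$.

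For large $\lambda$ we can encode $\theta^\lambda$ by a number $\vartheta\in[-1,1]$ with $e^{\mu\delta}\vartheta\in\mu^2\mathbb Z$. Let $M=0$ up to $s_*$. On $[s_*,t_1]$ solve the linear equations
$$d\xi_t=-\mu\xi_t\,dt-2\mu\,\mathbf n\cdot dV_t,\qquad\xi_{s_*}=\vartheta,$$
$$dM_t=\alpha_tZ\,dW_t,\qquad\alpha_t=\big(\xi_t-\mathbf n\cdot(\sigma_t+D_tM_t)\big)/\varrho_t .$$
Then $\mathbf n\cdot dY^\circ_t=\xi_t\,dt+\mathbf n\cdot dV_t$, so
$$d\xi_t=\mu\xi_t\,dt-2\mu\,\mathbf n\cdot dY^\circ_t .\tag{3.12}$$
Hence $e^{\mu\delta}\vartheta-\xi_{t_1}$ is observable. Each $\xi_t$ is the sum of a term bounded by one and an independent centered Gaussian variable of variance at most $2\mu$. Rounding therefore gives (3.9).

On $[s_*,t_1]$ we have $\|\xi\|^2\le(1+2\mu)\delta$ and $\|M_t\|\le c\|\alpha\|$. Thus
$$\big(\min_t\varrho_t-c\sqrt\delta\big)\|\alpha\|\le\|\xi\|+c,$$
with $c$ independent of $\delta$.

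Extend $M$ by Lemma 3.3. Apply Lemma 3.2 with the single grid point $t_2$ and $\bar M_t=M_{t\wedge t_1}$. Letting $\lambda\to\infty$ and then $\varepsilon\to0$ gives
$$\limsup_{\lambda\to\infty}\frac{J^*(\lambda)}{d\log\lambda}\le\frac{(1+\delta)(1+c\delta)\,|S_{t_2}^{-1/2}Z|^2}{(\min_t\varrho_t-c\sqrt\delta)^2}.$$
The right side tends to $1/\kappa_z$ as $\delta\to0$. ∎

### 3.4 The main theorem

**Theorem 3.1.** *Let **(A1)** hold, and let $\kappa_y,\kappa_z$ be given by (2.2). As $\lambda\to\infty$:*

*(i) If $\kappa_z>0$, then*
$$J^*(\lambda)=(1+o(1))\,\frac{d\log\lambda}{\kappa_z}.$$

*(ii) If $\kappa_z=0<\kappa_y$, then*
$$J^*(\lambda)=(1+o(1))\,\frac{(d\log\lambda)^2}{4\kappa_y}.$$

*(iii) If $\kappa_y=\kappa_z=0$, then $J^*(\lambda)/\lambda$ stays between two positive constants.*

*Proof.* Lemmas 3.4 and 3.5 give the upper bounds in (i) and (ii). In these two cases, take $(u,v)$ with cost at most $J^*(\lambda)+1$. Then $\mathbb E|v-\theta|^2\le c\lambda^{-1}\log^2\lambda$, so (3.1) gives
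$$2\mathcal I(u)\ge(1-o(1))\,d\log\lambda .$$

In case (ii), (3.2) yields $\sqrt{\kappa_yJ^0(u)}\ge(1-o(1))\mathcal I(u)$. In case (i), the upper bound implies $J^0(u)=O(\mathcal I(u))$. Dividing (3.2) by $\sqrt{2\mathcal I(u)}$ then yields $\sqrt{2\mathcal I(u)}\le\sqrt{\kappa_zJ^0(u)}+O(1)$. Together with (2.3), these are the required lower bounds.

In case (iii), (3.2) bounds $\mathcal I(u)$ uniformly, so (3.1) gives the lower bound. The choice $u=0$, $v=0$ gives the upper bound. ∎

**Remark 3.1.** Case (iii) contains the classical observation $D=0$, $K=0$. The constants in (i) and (ii) do not depend on $C$, $\Sigma_1$ or $\Sigma_2$.

**Remark 3.2.** In both codes, $v$ is known at time $t_1<T$. It can therefore be produced as the terminal value of an extra state $dv_t=u'_t\,dt$, with $\mathbb E\int_0^T|u'_t|^2dt$ bounded in $\lambda$. So the theorem also describes an ordinary LQG problem with a large terminal penalty.

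## 4 Well-Posed Feedbacks and Linear Controls

### 4.1 Feedbacks with a unique closed-loop solution

A nonanticipative functional $\phi$ is a *well-posed feedback* if exactly one square-integrable $\mathcal F_t$-progressive process satisfies $u_t=\phi_t(Y,U)$ in (2.1). The controls of Section 3 need not come from such a feedback, since nothing there forces the backward equation to select the intended codeword. We repair this under the following assumption.

**(A2)** (1) $\Sigma_1=0$ and $\Sigma_2=0$.

(2) There is a matrix $O$ with $OD=0$ and $OK=0$ such that the pair $(OC,A)$ is observable.

(3) $Kz$ depends only on the column of $z$ that multiplies $dU$. This holds in particular if $K=0$.

**Theorem 4.1.** *Under **(A1)** and **(A2)**, Theorem 3.1 remains true when the infimum is restricted to well-posed feedbacks.*

*Proof.* Only the upper bounds in (i) and (ii) need proof. Now $\sigma_t$ is linear in $x_0$, so $\Theta$ is constant in time. By **(A2)**(3), we may take $Z$ to vanish outside its $U$-column. Fix $\lambda$ and all parameters of the construction.

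**Step 1: an unbiased estimator.** Polynomials in $x_0$ are dense in $L^2(\mathcal F_0)$. Replace $\vartheta$ by a sufficiently close polynomial, still called $\vartheta$. By Chebyshev's inequality, the decoding error probability remains $O(\lambda^{-2})$. The cost estimates used only a bound on $\|\vartheta\|$, so they persist. Put $X=(\vartheta,x_0)$.

For every control,
$$O\,dY^\circ_t=OCe^{At}x_0\,dt+O\,dV_t .$$
Least squares on $[t',t_2]$ therefore gives $x_0$ plus a centered Gaussian error independent of $\mathcal F_{t'}$. Gaussian convolution is a bijection on polynomials of bounded degree. So some polynomial $\hat X$ of this estimate satisfies $\mathbb E[\hat X|\mathcal F_{t'}]=X$. The variable $\hat X$ is the same function of $(x_0,V)$ for every control.

**Step 2: the feedback.** In Lemma 3.3, play at most $j_0$ rounds, and then keep $M$ constant until $t'$.

Write the construction on $[0,t']$ as equations driven by $(Y^\circ,U)$. For the first code, use
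$$dM_t=-\mu\rho_t\big(dY^\circ_t-(\sigma_t+D_tM_t)\,dt\big),\qquad M_0=\vartheta-\Theta_0 .$$
For the second, use (3.12) and $dM_t=\alpha_tZ\,dW_t$. For the rounds, use (3.6), the equation for $w$ in (3.5), and the coin steps. These linear equations make sense for the observation of any control. Call their solution $M^*$. By linearity,
$$M^*_{t'}=\Psi X+M^\circ,$$
where $\Psi$ depends only on $U$, and $M^\circ$ is the functional of $(Y^\circ,U)$ obtained by setting $X=0$.

During the rounds, the coefficient of $X$ solves the equations for $w$, with $\sigma$ replaced by a bounded deterministic function. The first series in (3.8) converges for this coefficient too. Hence $\|\Psi\|\to0$ as $j_0\to\infty$. Choose $j_0$ so that $\|\Psi\|\,\|\hat X-X\|\le1$.

Define the feedback by (3.3), with the earlier $q_i$ unchanged and
$$q_\nu=\Psi\hat X+M^\circ .$$
The constructed martingale, continued after $t'$ as $\mathbb E[q_\nu|\mathcal F_t]$, gives a closed-loop solution by Lemma 3.2. By independence, $\|q_\nu-M_{t'}\|\le1$. All the cost estimates therefore remain valid.

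**Step 3: uniqueness.** Take any closed-loop solution, with martingale $M'$ and integrand $\zeta'$. Compute $M^*$, with integrand $\zeta^*$, from its observation. Both are square-integrable. Since $M'_T=q_\nu$, Step 1 gives $M'_{t'}=M^*_{t'}$.

Let $\gamma^*_t$ be the coefficient of $dY^\circ$ in $dM^*$. It equals $-\mu\rho_t$ during the first code, $\mathbf 1_{A_j}\gamma_t$ on reading intervals, and zero elsewhere. It is bounded because there are finitely many rounds. By (2.4), $\Delta=M'-M^*$ satisfies
$$-d\Delta_t=\gamma^*_t\big(D_t\Delta_t+K_t(\zeta'_t-\zeta^*_t)\big)\,dt-(\zeta'_t-\zeta^*_t)\,dW_t,\qquad\Delta_{t'}=0 .$$
This linear BSDE has bounded coefficients, so $\Delta=0$ and $\zeta'=\zeta^*$. Thus $M'$ solves the forward equations of the construction and equals $M$ on $[0,t']$. All the $q_i$ agree, and so do the controls. ∎

### 4.2 The loss of linear controls

Call an admissible control *linear* if its components lie in the closed linear span of the constants, $x_0$ and $W$. Let $J^{\rm lin}(\lambda)$ be the infimum over linear controls, with $v$ unrestricted.

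**Theorem 4.2.** *Let **(A1)** hold and let $\Sigma_2=0$. If $\kappa_y=0$, then $J^{\rm lin}(\lambda)\ge c\lambda$. If $\kappa_y>0$, then*
$$\liminf_{\lambda\to\infty}\frac{J^{\rm lin}(\lambda)}{(d\log\lambda)^2}\ge\frac1{\kappa_y}.$$
*Hence $J^{\rm lin}/J^*\to\infty$ in case (i) of Theorem 3.1, and $\liminf J^{\rm lin}/J^*\ge4$ in case (ii).*

*Proof.* For a linear control, $\zeta$ is deterministic. If $\kappa_y=0$, then $D_t\equiv0$, so $2\mathcal I(u)\le\|\sigma\|^2$ and (3.1) applies.

Let $\kappa_y>0$. It suffices to consider pairs with cost at most $c\log^2\lambda$. Then $\mathbb E|v-\theta|^2\le\tau:=c\lambda^{-1}\log^2\lambda$.

**Step 1: a covariance equation.** Enlarge $\mathcal G_t$ by revealing $W^1$ up to time $t$, and redefine $\tilde b,\bar V,\bar\rho$ accordingly. The proof of Lemma 2.2(ii) is unchanged.

Let $X^0$ be a standard Gaussian vector that generates $x_0$ affinely and contains $\theta$ as a subvector. Since $\Sigma_2=0$, the signal $\sigma_t$ is a bounded linear function of $X^0$ plus a $\mathcal G_t$-measurable term. By the min–max principle, the deterministic matrix $\operatorname{Cov}(X^0|\mathcal G_T)$ has $d$ orthonormal eigenvectors with eigenvalues at most $\tau$. Let $X\in\mathbb R^d$ be the coordinates of $X^0$ along them, and put $\hat X_t=\mathbb E[X|\mathcal G_t]$. Then
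$$\big|\mathbb E[\sigma_t(X-\hat X_T)^\top]\big|\le c\tau .\tag{4.1}$$

Put $a_t=\mathbb E[\tilde b_tX^\top]$. The martingale $\hat X_t-\int_0^ta_s^\top d\bar V_s$ is jointly Gaussian with $(\bar V,U,W^1)$ and uncorrelated with it. Its covariation with that process is therefore zero. By the Fujisaki–Kallianpur–Kunita theorem [16], every square-integrable $\mathcal G_t$-martingale starting at zero is a stochastic integral against $(\bar V,U,W^1)$. Hence
$$\hat X_t=\int_0^ta_s^\top d\bar V_s,\qquad\int_0^Ta_s^\top a_s\,ds\ge(1-\tau)I .$$

Now $X-\hat X_t$ is $\mathcal F_t$-measurable and $M_T$ is $\mathcal G_T$-measurable. Thus
$$\Lambda_t:=\mathbb E[M_t(X-\hat X_t)^\top]=\mathbb E[M_T(\hat X_T-\hat X_t)^\top]=\int_t^T\bar\rho_sa_s\,ds .$$
Moreover $a_t=f_t+D_t\Lambda_t$, where $f_t=\mathbb E[\sigma_t(X-\hat X_t)^\top]$. Splitting $X-\hat X_t$ at $\hat X_T$ and using (4.1), we get
$$f_t^\top f_t\le c\Big(\tau^2I+\int_t^Ta_s^\top a_s\,ds\Big).$$

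**Step 2: a determinant estimate.** Fix $\delta\in(0,1)$. Put $R_t=(S_t+\delta I)^{-1}$ and
$$\Xi_t=\Lambda_t^\top R_t\Lambda_t+\delta^{-1}\Big(\tau^2I+\int_t^Ta_s^\top a_s\,ds\Big).$$
The matrix $R_t^{1/2}\Lambda_t\Xi_t^{-1/2}$ has operator norm at most one. Therefore
$$|a_t\Xi_t^{-1/2}|\le|D_tR_t^{-1/2}|+c\sqrt\delta .$$
Differentiating gives
$$
\begin{aligned}
-\frac d{dt}\log\det\Xi_t
&=\operatorname{tr}\Big(\Xi_t^{-1}\big(2\Lambda_t^\top R_t\bar\rho_ta_t-\Lambda_t^\top\dot R_t\Lambda_t+\delta^{-1}a_t^\top a_t\big)\Big)\\
&\le2|R_t^{1/2}\bar\rho_t|\big(|D_tR_t^{-1/2}|+c\sqrt\delta\big)+c_\delta .
\end{aligned}
$$
For large $\lambda$ we have $\Xi_0\ge(2\delta)^{-1}I$, while $\Xi_T=\delta^{-1}\tau^2I$. Integrating and using Lemma 2.2(ii),
$$d\log\frac1{2\tau^2}\le2\sqrt{J^0(u)}\,\big(\sqrt{\kappa_y}+c\sqrt\delta\big)+c_\delta .$$
Let $\lambda\to\infty$ and then $\delta\to0$, using (2.3). ∎

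### 4.3 An example

Let $T=1$, $d=1$ and $a\ne0$, and regard $\theta$ as a constant component of the state. Consider
$$dx_t=u_t\,dt,\quad x_0=0,\qquad dy_t=z_t\,dW_t,\quad y_1=x_1,$$
$$dY^1_t=a\theta\,dt+dV^1_t,\qquad dY^2_t=(Dy_t+Kz^U_t)\,dt+dV^2_t,$$
with scalars $D,K$ and cost $\mathbb E[\int_0^1u_t^2dt+\lambda(v-\theta)^2]$. Assumption **(A2)** holds. Since $\Gamma_s=1-s$, we have $\kappa_y=D^2/2$ and $\kappa_z=K^2$.

| Observed | Optimal value, also over well-posed feedbacks | Linear value |
|---|---|---|
| $y$ ($D=1$, $K=0$) | $\sim\frac12\log^2\lambda$ | $\sim2\log^2\lambda$ |
| $z$ ($D=0$, $K=1$) | $\sim\log\lambda$ | $\lambda/(1+a^2)$ |

The middle column follows from Theorems 3.1 and 4.1. In the second row, a linear control makes the drift of $Y^2$ deterministic, so the best linear control is $u=0$.

In the first row, Theorem 4.2 gives the lower bound for linear controls. For the upper bound, use the grid and pauses of Lemma 3.4, and set
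$$M_t=\theta-\mu\int_0^t\rho_s\,dV^2_s,\qquad\mu=\frac{(1+\delta)\log\lambda}{\kappa^\delta}.$$
Here $\rho_t=\chi_t(1-t)$ before a time $t_*$ and $\rho_t=-\chi_t(1-t)$ afterwards, with $t_*$ chosen so that $\int_0^{t_1}\rho_t\,dt=0$. With $\Phi_t=\exp(\mu\int_0^t\rho_s\,ds)$,
$$M_t=\Phi_t(\theta-v_t),\qquad v_t=\mu\int_0^t\Phi_s^{-1}\rho_s\,dY^2_s .$$
Since $\Phi_{t_*}=\lambda^{(1+\delta)/2}$, the choice $v=v_{t_*}$ satisfies (3.9). Since $\Phi_{t_1}=1$, we may finish with
$$q_\nu=\frac{Y^1_{t_2}-Y^1_{t_1}}{a\delta}-v_{t_1},$$
whose $\mathcal F_{t_1}$-conditional mean is $M_{t_1}$. The control (3.3) is now linear. As in Lemma 3.4, (3.4) bounds its cost asymptotically by $\kappa_y^{-1}\log^2\lambda=2\log^2\lambda$. Thus the factor four is attained.

## 5 Concluding remarks

When the control moves the observed backward components, the value of the high-precision LQG problem grows like $\log^2\lambda$ or $\log\lambda$ instead of $\lambda$. Its leading constant is given by a deterministic Gramian.

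The results are asymptotic and do not identify an optimal control for fixed $\lambda$. Attainment by well-posed feedbacks is proved only under **(A2)**, and the factor four only for $\Sigma_2=0$. Tracking a diffusing state, and the Poisson noises allowed in [1], are not treated here.

## Appendix: An Entropy Bound

We use the following consequence of Girsanov's theorem, due to Föllmer; see [17], applied conditionally on $\theta$. If $r$ is $\mathcal F_t$-progressive, then the law of $(\theta,U,V+\int r\,dt)$ has relative entropy at most $\frac12\|r\|^2$ with respect to the law of $(\theta,U,V)$. The next lemma is a form of the bounds in [10, 11].

**Lemma A.1.** *Every admissible $u$ and every $v\in L^2(\mathcal G_T;\mathbb R^d)$ satisfy (3.1).*

*Proof.* Approximate $\mathbb E[b_t|\mathcal G_t]$ in $L^2$ by a bounded step process $\beta$ whose value on each interval is a function of $(Y,U)$ up to the left endpoint. Put
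$$Y'=Y-\int\beta\,dt=V+\int(b-\beta)\,dt .$$
Step by step, $Y$ is a function of $(Y',U)$. Hence so is $v$.

For $\tau>0$ define
$$f=\frac{|\theta|^2}{2}-\frac{|\theta-v(Y',U)|^2}{2\tau}-\frac d2\log\tau .$$
If $Y'$ is replaced by $V$, integration over $\theta$ gives $\mathbb E e^f=1$. The variational inequality for relative entropy therefore yields $\mathbb Ef\le\frac12\|b-\beta\|^2$. Passing to the limit in $\beta$,
$$\frac d2-\frac{\mathbb E|\theta-v|^2}{2\tau}-\frac d2\log\tau\le\mathcal I(u).$$
Take $\tau=e^{-2\mathcal I(u)/d}$. ∎
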